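# Multivalued Variational Inequalities with an Ordinal Potential: A Projection Method and a Complexity Gap from the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for nonmonotone multivalued variational inequalities usually use generalized monotonicity only to obtain a Minty point. We show that for discontinuous mappings this reduction can square the cost, up to logarithms. We study mappings bounded by $M$ that have an ordinal potential whose values can be compared. For unconstrained problems with a Minty point within distance $D$, a randomized projection method finds a $(\delta,\varepsilon)$-solution in Goldstein's sense with
$$O\big(D^2/\delta^2+(M/\varepsilon)^2\log^3(2M/\varepsilon)\big)$$
expected queries, in every dimension. The same bound holds for the Clarke subdifferential of an $M$-Lipschitz quasiconvex function with a minimizer within distance $D$. For mappings with an ordinal potential the bound is optimal up to the logarithmic factor. Under the Minty condition alone, $\Omega\big((M/\varepsilon)^2\min\{D/\delta,M/\varepsilon\}^2\big)$ queries are necessary, even for subdifferentials with exact function values. The lower bounds hold for small $\delta/D$ and $\varepsilon/M$, in high dimension, for randomized methods with bounded queries. We also treat bounded feasible sets with interior, at a cost that depends on their shape.

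**Keywords** Multivalued variational inequalities · Projection-type methods · Cyclic quasimonotonicity · Minty condition · Oracle complexity

## 1 Introduction

Let $C\subset\mathbb R^N$ be nonempty, closed and convex, and let $F:C\rightrightarrows\mathbb R^N$ have nonempty values. The Multivalued Variational Inequality Problem (MVIP) asks for $x\in C$ and $u\in F(x)$ with
$$\langle u,y-x\rangle\ge0\quad\forall y\in C.\tag{1}$$
A point $x^*\in C$ is a *Minty point* if
$$\langle u,y-x^*\rangle\ge0\quad\forall y\in C,\ u\in F(y).\tag{2}$$

Condition (2) underlies the projection methods of Konnov (1998), Ye and He (2015), He et al. (2019) and Burachik and Díaz Millán (2020). Our starting point is the following method of Izuchukwu and Shehu (2021), given here in outline.

**Algorithm 1.1.**

**Step 1.** Extrapolate to $v_n=x_n+\theta_n(x_n-x_{n-1})$ and compute $y_n=P_C(v_n-\rho_nu_n)$, where $u_n\in F(v_n)$.

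**Step 2.** Find $z_n\in[v_n,y_n]$ and $w_n\in F(z_n)$ by a linesearch.

**Step 3.** Obtain $x_{n+1}$ by projecting $v_n$ onto the intersection of the half-spaces $\{y:\langle w_i,y-z_i\rangle\le0\}$ collected so far.

Two features of their analysis motivate this paper. First, it assumes that $F$ is continuous. Subdifferentials of nonsmooth functions are generally not inner-semicontinuous, and this includes their Example 6.1. Second, pseudomonotonicity and quasimonotonicity serve only as routes to (2); see their Proposition 2.4 and Remark 2.5. Yet both of their test problems come from quasiconvex functions. We ask how fast such problems can be solved without continuity, and whether anything is lost by keeping only (2).

For discontinuous $F$ we measure accuracy as in Goldstein (1977). When $C=\mathbb R^N$, a $(\delta,\varepsilon)$-solution is a point for which the convex hull of the values of $F$ within distance $\delta$ comes within $\varepsilon$ of zero.

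Suppose that $F=\partial f$, where $f$ is $M$-Lipschitz and has a minimizer within distance $D$ of the starting point. Randomized methods find a $(\delta,\varepsilon)$-solution with $O(M^3D/(\delta\varepsilon^3))$ queries, up to a logarithm (Zhang et al. 2020; Davis et al. 2022; Cutkosky et al. 2023). For convex $f$, Davis and Drusvyatskiy (2018) obtained an essentially quadratic rate by adapting the recursive regularization of Allen-Zhu (2018).

For quasiconvex $f$, the normalized subgradient method reduces the function value at the convex rate (Nesterov 1984; Kiwiel 2001). A nearly optimal point need not be a $(\delta,\varepsilon)$-solution, however, and quadratic regularization does not preserve quasiconvexity. The recent polynomial algorithms under (2) have dimension-dependent bounds. They require Lipschitz continuity (Anagnostides et al. 2025) or access to resolvents (Soleymani et al. 2026).

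Our aim is to show that quasiconvex problems can be solved at the convex rate when $\delta/D\ge\varepsilon/M$, and that (2) alone does not allow this. For $\delta/D=\varepsilon/M=\eta$, the dimension-free complexities are as follows, up to logarithms.

| Hypothesis on the Lipschitz function $f$ | Queries | Source |
|---|---|---|
| convex | $\eta^{-2}$ | known |
| quasiconvex | $\eta^{-2}$ | Corollary 4.5 and Theorem 5.3 |
| $\partial f$ has a Minty point within distance $D$ | $\eta^{-4}$ | Theorem 5.4 and the general upper bound above |

To our knowledge, the best earlier bound in the second row was $\eta^{-4}$. Our method applies to every bounded cyclically quasimonotone mapping on $\mathbb R^N$ with a Minty point, provided the values of an associated potential can be compared. It does not cover pseudomonotone mappings that have no such potential.

Section 2 collects definitions and tools. Section 3 presents the method, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

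## 2 Preliminaries

We write $B(x,r)$ for the closed Euclidean ball, $P_V$ for the projection onto a closed convex set $V$, and $N_C$ for the normal cone. Recall that $P_V$ is nonexpansive. The Clarke subdifferential $\partial f(x)$ of a Lipschitz function is the convex hull of the limits of gradients at points tending to $x$. Any null set of points may be omitted in this description (Clarke 1983, Theorem 2.5.1).

**Definition 2.1** A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* of (1) if
$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in C\cap B(x,\delta)}\big(F(y)+N_C(y)\big)\Big)\le\varepsilon .$$

**Definition 2.2** A map $\varphi$ from $C$ to a totally ordered set is an *ordinal potential* for $F$ if, for all $x,y\in C$ and $u\in F(x)$,
$$\varphi(y)\le\varphi(x)\quad\Longrightarrow\quad\langle u,y-x\rangle\le0.\tag{3}$$

*Remark 2.3* Write $x\prec y$ if $\langle u,y-x\rangle>0$ for some $u\in F(x)$. Quasimonotonicity says that $\prec$ has no cycle of length two. Cyclic quasimonotonicity (Daniilidis and Hadjisavvas 1999) says that it has no cycle at all. Every acyclic relation extends to a total order, so $F$ has an ordinal potential exactly when it is cyclically quasimonotone. Every minimizer of an ordinal potential is a Minty point.

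The next fact is of a standard type; compare Aussel (1998).

**Proposition 2.4** *Let $f:\mathbb R^N\to\mathbb R$ be Lipschitz and quasiconvex, and let $u\in\partial f(x)$. Then $\langle u,y-x\rangle\le0$ if either*

(i) *$f(y)<f(x)$, or*

(ii) *$f(y)\le f(x)$ and $0\notin\partial f(x)$.*

*Proof* (i) At differentiability points $x'$ near $x$ we have $f(y)<f(x')$. Quasiconvexity then gives $\langle\nabla f(x'),y-x'\rangle\le0$. Take limits and convex combinations.

(ii) Since $0\notin\partial f(x)$, the Clarke derivative at $x$ is negative in some direction $d$. Let $y'=x+\alpha(y-x)$ with $\alpha>0$ small. For small $t>0$ we have $f(y'+td)<f(y')\le f(x)$. Apply (i) to $y'+td$ and let $t\to0$. □

We also need the usual regret estimate (see Zinkevich 2003).

**Lemma 2.5** *Let $V$ be closed and convex, let $s>0$, and let $g_1,\dots,g_K$ be unit vectors. If $v_{k+1}=P_V(v_k-sg_k)$, then*
$$\frac1K\sum_{k=1}^K\langle g_k,v_k-w\rangle\le\frac{\|v_1-w\|^2}{2sK}+\frac s2\quad\forall w\in V.$$

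*Proof* Sum the inequalities $\|v_{k+1}-w\|^2\le\|v_k-w\|^2-2s\langle g_k,v_k-w\rangle+s^2$. □

## 3 Proposed Method

We first take $C=\mathbb R^N$. Constraints are reduced to this case in Corollary 4.6.

**Assumption 3.1**

(a) $F:\mathbb R^N\rightrightarrows\mathbb R^N$ has nonempty values and an ordinal potential $\varphi$.

(b) A point $x_1$ and a number $D>0$ are given such that $B(x_1,D)$ contains a Minty point $x^*$.

(c) A *query* at $x$ returns $\varphi(x)$ and $u(x)$, where $u$ is an arbitrary fixed selection of $F$.

(d) All elements of all values of $F$ have norm at most $M$.

Values of $\varphi$ are used only in comparisons. If a query returns $u(x)=0$, the method stops with an exact solution. Otherwise we put $n(x)=u(x)/\|u(x)\|$.

Normalized subgradient steps produce normals with a small average, but at points that may be far apart. The task is to find such normals in one ball of radius $\delta$. We keep a small cluster of points inside a fixed sublevel set and try to push them outward, allowing the whole cluster to translate. Success uses up the room left in the set. Failure produces new normals whose hyperplanes fit the cluster more closely.

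Given $\delta>0$ and $\tau\in(0,1]$, set
$$J=\lceil\log_2(2/\tau)\rceil,\qquad K=\lceil(10J/\tau)^2\rceil,\qquad T=\big\lceil\max\{128D/\delta,\,20/\tau\}^2\big\rceil,$$
$$\kappa=K^{-1/2},\qquad\rho_j=\frac{2^{-j}\delta}{4\tau},\qquad\sigma_j=\frac\tau2+4j\kappa\qquad(0\le j\le J).$$
These choices give
$$\kappa\le\tau/10,\qquad\sigma_J+\kappa\le\tau,\qquad\rho_J\le\delta/8.\tag{4}$$

The method selects a level $\ell$ once and never changes it. Let $S=\operatorname{conv}\{y:\varphi(y)\le\ell\}$. By (3),
$$\langle n(z),z-b\rangle\ge0\quad\text{whenever }\varphi(z)\ge\ell\text{ and }b\in S.\tag{5}$$

A *bundle* is a list of $K$ pairs $(b_i,z_i)$ with $b_i\in S$ and $\varphi(z_i)\ge\ell$. Write $n_i=n(z_i)$. The *defect*, *imbalance* and *width* of the bundle are
$$\Delta=\frac1K\sum_i\langle n_i,z_i-b_i\rangle,\qquad\mu=\Big\|\frac1K\sum_in_i\Big\|,\qquad\omega=\max_{i,i'}\|b_i-b_{i'}\|.$$
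By (5), every bundle has $\Delta\ge0$.

**Procedure B**

**Input:** a bundle and numbers $\rho,\sigma>0$. Put $a_i=b_i+\sigma\rho\,n_i$.

A *record* consists of a list $\mathcal L$ of pairs and a vector $v\in B(0,\rho)$. To *repair index $i$* in a record, repeat the following while $\varphi(a_i+v)>\ell$:

- Append $(b_i,a_i+v)$ to $\mathcal L$.
- If $\mathcal L$ has $K$ entries, end the entire procedure and return $\mathcal L$ as the new bundle. This outcome is a *renewal*.
- Otherwise replace $v$ by $P_{B(0,\rho)}\big(v-\kappa\rho\,n(a_i+v)\big)$.

**Step 1.** Start with the empty list and $v=0$. Draw $m$ uniformly from $\{0,\dots,K-1\}$. Repair in succession $m$ indices drawn independently and uniformly from $\{1,\dots,K\}$. Call the resulting record $(\mathcal L,v)$.

**Step 2.** For $i=1,\dots,K$, repair $i$ in a separate copy of $(\mathcal L,v)$. Let $k_i$ be the number of pairs appended to that copy, and let $y_i$ be the last point queried. As soon as more than $2K$ pairs have been appended in this step, restart from Step 1.

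**Step 3.** Put $H=\operatorname{conv}\{y_1,\dots,y_K\}$ and $b_i'=P_H(a_i+v)$. Return the bundle $(b_i',z_i)_{i\le K}$. This outcome is an *advance*.

We can now state the method.

**Algorithm 3.2.**

**Step 1.** For $k=1,\dots,T$, compute $x_{k+1}=x_k-(D/\sqrt T)\,n(x_k)$. Let $b$ minimize $\varphi$ among $x_1,\dots,x_T$, and set $\ell=\varphi(b)$.

**Step 2.** Draw $z_1,\dots,z_K$ independently and uniformly from the list $x_1,\dots,x_T$, and set every $b_i=b$. Repeat the draw until
$$\Delta+\rho_0\mu\le\rho_0(\sigma_0+\kappa).\tag{6}$$

**Step 3.** For $j=1,\dots,J$, apply Procedure B with $(\rho,\sigma)=(\rho_j,\sigma_j)$ to the current bundle, repeatedly, until a renewal occurs.

**Step 4.** Output $x=b_1$ and the points $z_1,\dots,z_K$ of the final bundle.

**Lemma 3.3** *Procedure B terminates almost surely and returns a bundle, unless it meets an exact solution. It makes at most $10K$ queries in expectation.*

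*Proof* In a renewal, each appended pair has its first entry in $S$ and its second entry above level $\ell$. In an advance, $\varphi(y_i)\le\ell$ for every $i$, so $b_i'\in H\subset S$. Thus both outcomes are bundles.

Each query either appends a pair or ends a repair. Hence one attempt at Steps 1 and 2 makes at most $(2K-1)+(3K+1)=5K$ queries.

For a record $R$, let $\bar k(R)$ be the average over $i$ of the number of pairs that repairing $i$ would append. Imagine Step 1 continued for $K$ repairs, producing records $R_0,\dots,R_K$. If the procedure terminates along the way, freeze the record and set $\bar k=0$ from then on.

Conditionally on $R_m$, the next repair lengthens the list by $\bar k(R_m)$ in expectation. The list never has more than $K$ entries, so
$$\frac1K\sum_{m=0}^{K-1}\mathbb E\,\bar k(R_m)\le1.$$
An attempt can restart only if $\bar k(R_m)>2$ for the randomly chosen $m$. By Markov's inequality this has probability at most $1/2$. The expected number of attempts is therefore at most two. □

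*Remark 3.4* Step 1 of Algorithm 3.2 is the method of Nesterov (1984), and Step 2 is Maurey's sampling argument (Pisier 1981). Repairs are random feasibility steps in the spirit of Polyak (2001). The two outcomes of Procedure B resemble the serious and null steps of bundle methods. The new ingredients are the movable cluster and the estimates in Lemma 4.2. Our bounds count queries. The projections onto $H$ are explicit convex quadratic programs and require none.

## 4 Complexity Analysis for Algorithm 3.2

The three lemmas below use only Assumption 3.1(a)–(c).

**Lemma 4.1** *Each draw in Step 2 of Algorithm 3.2 satisfies* (6) *with probability at least $1/4$.*

*Proof* By (2), $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+D^2/T$. Consequently
$$\|x_k-x_1\|\le(1+\sqrt2)D\le\tfrac52D\qquad(1\le k\le T+1).\tag{7}$$
Telescoping the iteration, and applying Lemma 2.5 with $w=b$, we obtain
$$\Big\|\frac1T\sum_{k=1}^Tn(x_k)\Big\|\le\frac5{2\sqrt T}\le\frac\tau8,\qquad\frac1T\sum_{k=1}^T\langle n(x_k),x_k-b\rangle\le\frac{4D}{\sqrt T}\le\frac\delta{32}.$$

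The summands in the second average are nonnegative by (5). Markov's inequality shows that $\Delta\le\delta/16=\rho_0\tau/4$ with probability at least $1/2$.

The sampled average of the normals has mean squared deviation at most $\kappa^2$. Hence, with probability at least $3/4$,
$$\mu\le\tau/8+2\kappa\le\tau/4+\kappa.$$
Both events hold with probability at least $1/4$, and together they imply (6). □

**Lemma 4.2** *Apply Procedure B to a bundle with quantities $\Delta,\mu,\omega$. Let $\Delta',\mu',\omega'$ be those of the returned bundle.*

(a) *After a renewal,*
$$\Delta'+\rho\mu'\le\rho(\sigma+\kappa),\qquad\omega'\le\omega.$$
*The two entries of each returned pair are within $(1+\sigma)\rho$ of each other.*

(b) *After an advance,*
$$\Delta'\le\Delta-\rho(\sigma-\mu-2\kappa),\qquad\mu'=\mu,\qquad\omega'\le\omega+2\sigma\rho.$$

*Proof* (a) The returned list comes from a single record. Its entries have the form $(b_{i_k},a_{i_k}+v_k)$, where $v_1=0$ and
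$$v_{k+1}=P_{B(0,\rho)}(v_k-\kappa\rho g_k),\qquad g_k=n(a_{i_k}+v_k).$$
Choose $w\in B(0,\rho)$ with $\frac1K\sum_k\langle g_k,w\rangle=-\rho\mu'$. Since $K\kappa^2=1$, Lemma 2.5 gives
$$\frac1K\sum_k\langle g_k,v_k\rangle+\rho\mu'\le\kappa\rho.$$
Moreover,
$$\Delta'=\frac1K\sum_k\langle g_k,v_k+\sigma\rho\,n_{i_k}\rangle\le\frac1K\sum_k\langle g_k,v_k\rangle+\sigma\rho.$$
Adding these proves the first inequality. The new first entries are among the old ones, so $\omega'\le\omega$. Finally, $\|a_{i_k}+v_k-b_{i_k}\|\le(1+\sigma)\rho$.

(b) Each update in a repair moves $v$ by at most $\kappa\rho$. Since $y_i\in H$,
$$\|b_i'-(a_i+v)\|\le\|y_i-(a_i+v)\|\le\kappa\rho k_i.$$
It follows that
$$\langle n_i,b_i'-b_i\rangle\ge\sigma\rho+\langle n_i,v\rangle-\kappa\rho k_i.$$
Averaging, with $\|v\|\le\rho$ and $\sum_ik_i\le2K$, gives the bound on $\Delta'$. The normals have not changed, so $\mu'=\mu$. By nonexpansiveness of $P_H$,
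$$\|b_i'-b_{i'}'\|\le\|a_i-a_{i'}\|\le\omega+2\sigma\rho.\qquad\square$$

**Lemma 4.3** *For each $j$, Step 3 of Algorithm 3.2 makes at most one advance. After the renewal for that $j$,*
$$\Delta+\rho_j\mu\le\rho_j(\sigma_j+\kappa).\tag{8}$$

*Proof* Inequality (8) is (6) for $j=0$ and is Lemma 4.2(a) for $j\ge1$.

Let $\Delta$ and $\mu$ refer to the bundle at the start of stage $j$. Advances leave $\mu$ unchanged. By Lemma 4.2(b) and (8) for $j-1$, each advance in this stage lowers the defect by at least
$$\rho_j(\sigma_j-\mu-2\kappa)=\frac{\rho_{j-1}}2(\sigma_{j-1}+\kappa-\mu)+\rho_j\kappa>\frac\Delta2.$$
Two advances would make the defect negative, contradicting (5). □

We now give the main theorem.

**Theorem 4.4** *Let Assumption 3.1(a)–(c) hold, and let $\delta>0$ and $\tau\in(0,1]$. Algorithm 3.2 terminates almost surely. Its expected number of queries is at most*
$$T+20JK=O\Big(\frac{D^2}{\delta^2}+\frac1{\tau^2}\log^3\frac2\tau\Big),\tag{9}$$
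*with an absolute constant. Unless it meets an exact solution, its output satisfies*
$$z_1,\dots,z_K\in B(x,\delta),\qquad\Big\|\frac1K\sum_in(z_i)\Big\|\le\tau.\tag{10}$$
*If Assumption 3.1(d) also holds and $\tau=\varepsilon/M$, then $x$ is a $(\delta,\varepsilon)$-solution.*

*Proof* Step 1 uses $T$ queries. Step 2 uses none, and it ends almost surely by Lemma 4.1. By Lemma 4.3, Step 3 calls Procedure B at most $2J$ times. Lemma 3.3 now gives (9).

The initial width is zero. By Lemmas 4.2 and 4.3, the final width is at most
$$\sum_{j=1}^J2\sigma_j\rho_j\le2\tau\rho_0=\delta/2.$$
The last call is a renewal, so $\|z_i-b_i\|\le2\rho_J\le\delta/4$. Hence $z_i\in B(b_1,\delta)$. Since $\Delta\ge0$, (8) and (4) give $\mu\le\sigma_J+\kappa\le\tau$. This proves (10).

Under Assumption 3.1(d), put $W=\sum_i\|u(z_i)\|^{-1}\ge K/M$. The vector $W^{-1}\sum_in(z_i)$ is a convex combination of the $u(z_i)$. Its norm is at most $M\tau=\varepsilon$. □

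Randomness affects only the running time, and the output comes with a checkable certificate. Each call at stage $j$ queries within $2\rho_j$ of the current cluster. Together with (7), this places all queries in $B(x_1,\frac52D+\delta/\tau)$.

**Corollary 4.5** *Let $f:\mathbb R^N\to\mathbb R$ be $M$-Lipschitz and quasiconvex, with a minimizer in $B(x_1,D)$. Suppose a query returns $f(x)$ and the value at $x$ of any fixed selection of $\partial f$. For $\delta>0$ and $0<\varepsilon\le M$, a $(\delta,\varepsilon)$-solution for $\partial f$ can be found with*
$$O\Big(\frac{D^2}{\delta^2}+\frac{M^2}{\varepsilon^2}\log^3\frac{2M}\varepsilon\Big)$$
*queries in expectation.*

*Proof* Run Algorithm 3.2 with $\varphi=f$. Its analysis uses (2) only to obtain (7). It uses (3) only through (5), for the pairs $(b,x_k)$ and the pairs in the bundles. All these inequalities can be checked without further queries.

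If (7) fails, then $\langle u(x_k),x_k-x^*\rangle<0$ for some $k\le T$, where $x^*$ is the given minimizer. By Proposition 2.4(i), $x_k$ minimizes $f$. So does $b$, and we output $b$.

If (5) fails for a pair $(b',z)$, then $0\in\partial f(z)$ by Proposition 2.4(ii), because $f(b')\le\ell\le f(z)$. We output $z$.

If neither happens, the proof of Theorem 4.4 applies. □

**Corollary 4.6** *Suppose that $B(c,r)\subset C\subset B(c,D)$, with $c$, $r>0$ and $D$ known. Let $F:C\rightrightarrows\mathbb R^N$ be bounded by $M$ and have an ordinal potential and a Minty point, with queries on $C$ as in Assumption 3.1(c). Let $0<\delta\le r/3$ and $0<\varepsilon\le M$. Then a $(\delta,\varepsilon)$-solution of* (1) *can be found with an expected number of queries and projections onto $C$ of the order* (9)*, where $\tau=r\varepsilon/(8DM)$.*

*Proof* Extend $F$ by $F(y)=\{y-P_Cy\}$ for $y\notin C$. Rank these points above all points of $C$, and among themselves by their distance to $C$. Convexity of the distance function shows that this is an ordinal potential. The Minty point remains one. Apply Theorem 4.4 from $x_1=c$. If it meets an exact solution, that point lies in $C$ and we are done. Otherwise we obtain (10).

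Put $\theta=r/D$, and let $\lambda$ be the fraction of the $z_i$ that lie in $C$. We claim that $\lambda\ge\theta/4$. This is clear if $\lambda=1$. Otherwise, for each $z_i\notin C$ put $d_i=\operatorname{dist}(z_i,C)$. Then
$$\langle n(z_i),x-c\rangle\ge r+d_i-\delta\ge\tfrac23\theta(D+d_i),\qquad\|x-c\|\le\tfrac43(D+d_i).$$
In particular $x\ne c$. Taking the inner product of the average in (10) with $(x-c)/\|x-c\|$ gives
$$\tau\ge(1-\lambda)\theta/2-\lambda\ge\theta/2-3\lambda/2.$$
Since $\tau\le\theta/8$, the claim follows.

Let $W=\sum_{z_i\in C}\|u(z_i)\|^{-1}\ge\lambda K/M$. The vector $W^{-1}\sum_in(z_i)$ has norm at most $M\tau/\lambda\le\varepsilon$. It is a convex combination of values of $F$ plus a nonnegative combination of normals to $C$. All of these are taken at points $P_Cz_i\in B(P_Cx,\delta)$. Normal cones are invariant under positive scaling, so this vector lies in the closure of the convex hull in Definition 2.1. Thus $P_Cx$ is a $(\delta,\varepsilon)$-solution. □

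## 5 Lower Bounds

In this section $C=\mathbb R^N$ and $x_1=0$. Fix any radius $\Lambda$, which may depend on $M,D,\delta,\varepsilon$ but not on $N$. A *method* is any randomized algorithm whose queries and output lie in $B(0,\Lambda)$. This includes Algorithm 3.2. For subdifferentials, the oracle returns $\varphi(x)=f(x)$ and the least-norm element $u(x)$ of $\partial f(x)$.

We hide coordinates by a random rotation, following Woodworth and Srebro (2016) and Carmon et al. (2020).

**Definition 5.1** Consider a measurable rule that replaces a set $I\subset\{1,\dots,d\}$ by a set $I^+\supset I$ depending only on $I$ and the coordinates $x_I$ of a point $x$. An instance on $\mathbb R^d$ is *$q$-hard* if there are such a rule and a number $\gamma>0$ with the following property. Whenever $I$ is reachable from $\emptyset$ in at most $q$ moves and $|x_i|<\gamma$ for all $i\notin I$:

(i) $x$ is not a $(\delta,\varepsilon)$-solution;

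(ii) $u(x)$ is supported in $I^+$, and $(u(x),\varphi(x))$ is unchanged when the coordinates of $x$ outside $I^+$ are set to zero.

For an $N\times d$ matrix $U$ with orthonormal columns, the *rotated instance* has mapping $UF(U^\top\cdot)$, selection $Uu(U^\top\cdot)$ and values $\varphi(U^\top\cdot)$. Rotation preserves all the hypotheses used below.

**Lemma 5.2** *If an instance is $q$-hard and $N$ is large enough, every method making at most $q$ queries fails on some rotated instance with probability greater than $1/2$.*

*Proof* Choose $U$ uniformly at random and simulate the oracle, starting from $I=\emptyset$. At a query $y$, compute $I^+$ from $(U^\top y)_I$ and reveal the columns indexed by $I^+$. Evaluate $(u,\varphi)$ at $U^\top y$ with the other coordinates set to zero. Return $\varphi$ and the image under $U$ of the part of $u$ supported in $I^+$. Then replace $I$ by $I^+$.

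Each simulated query, and the output, depends only on the method's randomness and the columns revealed earlier. Given these, each unrevealed column is uniform on a unit sphere in a subspace of dimension at least $N-d$. By Chebyshev's inequality and a union bound, the probability that some unrevealed coordinate of one of these points has absolute value at least $\gamma$ is at most
$$\frac{(q+1)d\Lambda^2}{\gamma^2(N-d)}.$$
This is less than $1/2$ for large $N$.

Outside that event, the simulated and true runs agree by (ii). By (i), the output $y$ is such that $U^\top y$ is not a $(\delta,\varepsilon)$-solution. Then $y$ is not one for the rotated instance, since $U^\top$ is nonexpansive and $U$ is an isometry. Averaging over $U$ completes the proof. □

**Theorem 5.3** *Let $\varepsilon\le M/2$ and $\delta\le D/12$, and let $N$ be sufficiently large. A method that finds a $(\delta,\varepsilon)$-solution with probability at least $1/2$ on every instance satisfying Assumption 3.1 needs*
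$$\Omega\big(M^2/\varepsilon^2+D^2/\delta^2\big)$$
*queries. The first term is necessary already for subdifferentials of convex functions.*

*Proof* We treat the two terms separately.

*The first term.* We use a function of the classical type in Nemirovski and Yudin (1983). Put $d=\lfloor M^2/(2\varepsilon^2)\rfloor$ and
$$h_i=\frac D{\sqrt d}\Big(1-\frac{i-1}{2d}\Big),\qquad f(x)=M\max\{0,h_1-x_1,\dots,h_d-x_d\}.$$
The vector $h$ is a minimizer, and $\|h\|\le D$.

Take $\gamma=D/(4d^{3/2})$ and reveal the coordinates in order, one per move. On the set where $|x_i|<\gamma$ for all $i>p$, the function depends only on $x_1,\dots,x_{p+1}$. This gives (ii).

If $p\le d/2$, every point of that set is at distance at least $D/(4\sqrt2)>\delta$ from $\{f=0\}$. Outside $\{f=0\}$, every subgradient is $-M$ times a probability vector. Convex combinations of these have norm at least $M/\sqrt d>\varepsilon$. The instance is therefore $\lfloor d/2\rfloor$-hard.

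*The second term.* Rescale so that $M=1$ and $\delta=1/4$, and put $d=\lfloor D^2/4\rfloor\ge2$. For $t\in[0,d]$, let $h_i(t)$ equal $-1$ for $t\le i-1$, equal $2$ for $t\ge i$, and be affine in between. Let
$$w(x,t)=(h(t)-x)_+,$$
with the positive part taken coordinatewise. Define $t(x)$ and $\varphi(x)$ as follows.

- If $\|w(x,0)\|>1$, set $t(x)=0$ and $\varphi(x)=\|w(x,0)\|$.
- Otherwise set $t(x)=\max\{t:\|w(x,t)\|\le1\}$ and $\varphi(x)=-t(x)$.

Write $w(x)=w(x,t(x))$ and $Z=\{x:t(x)=d\}$. Outside $Z$ we have $\|w(x)\|\ge1$, with equality in the second case. Put $u=0$ on $Z$ and $u(x)=-w(x)/\|w(x)\|$ elsewhere, and let $F=\{u\}$.

Suppose that $x\notin Z$ and $\varphi(y)\le\varphi(x)$. Then
$$0\le w(y,t(x))\le w(y)\ \text{ coordinatewise},\qquad\|w(y)\|\le\|w(x)\|.\tag{11}$$
The convex function $\|w(\cdot,t(x))\|$ has gradient $u(x)$ at $x$, so (11) implies (3). The point $(2,\dots,2)$ minimizes $\varphi$ and has norm at most $D$. Thus Assumption 3.1 holds.

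If in addition $y\notin Z$ and $\|x-y\|\le1/2$, then
$$\langle w(x),w(y)\rangle\ge\langle w(x),w(y,t(x))\rangle\ge\|w(x)\|^2-\tfrac12\|w(x)\|\ge\tfrac12\|w(x)\|^2.$$
By (11), $\langle u(x),u(y)\rangle\ge1/2$. Hence, on any $\delta$-ball that misses $Z$, all convex combinations of values have norm at least $1/\sqrt2>\varepsilon$.

Take $\gamma=1/2$ and again reveal the coordinates in order. Since $Z\subset\{x_d\ge1\}$, property (i) holds while the last coordinate is unrevealed. If $p<d$ and $|x_i|<1/2$ for $i>p$, then $\|w(x,p+1)\|>1$. Also $w_i(x,t)=0$ for $i>p+1$ and $t\le p+1$. This gives (ii), so the instance is $(d-1)$-hard.

Lemma 5.2, applied to the harder of the two instances, proves the theorem. □

We next show that the Minty condition cannot replace quasiconvexity in Corollary 4.5.

**Theorem 5.4** *Let $\varepsilon\le M/15$ and $\delta\le D/40$, and let $N$ be sufficiently large. Consider the $M$-Lipschitz functions $f$ for which $\partial f$ has a Minty point in $B(0,D)$. A method that finds a $(\delta,\varepsilon)$-solution with probability at least $1/2$ for each such $f$ needs*
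$$\Omega\Big(\frac{M^2}{\varepsilon^2}\min\Big\{\frac{D^2}{\delta^2},\frac{M^2}{\varepsilon^2}\Big\}\Big)$$
*queries, even though every query returns an exact value and subgradient.*

*Proof* Put
$$k=\Big\lfloor\frac{M^2}{200\varepsilon^2}\Big\rfloor\ge1,\qquad L=4k,\qquad m=\min\Big\{L,\Big\lfloor\frac{D^2}{784\delta^2}\Big\rfloor\Big\}\ge2.$$
Write $[t]_a^b$ for the projection of $t$ onto $[a,b]$. For $y\in\mathbb R^L$, define three functions:

- $A(y)$ is the mean of the entries left after deleting the $k$ smallest and the $k$ largest.
- $Q(y)$ is the $2k$-th smallest of the numbers $y_i+o_i$, where $o_i=i/L-1/2$.
- $R(y)=[Q(y)]_{A(y)-1}^{A(y)+1}$.

These functions are continuous and piecewise affine. Each piece has the form $\langle p,y\rangle+o$, where $p$ is a probability vector and $|o|\le1$. For $A$ we have $\|p\|=\sqrt{2/L}$.

Split $x\in\mathbb R^{mL}$ into $m$ blocks of length $L$. Write $A_j,Q_j,R_j$ for these functions of block $j$. Define
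$$H_j=3\sum_{l<j}\min\{A_l-1,4\}+[R_j]_{-2}^6,\qquad G=\sum_{l=1}^m\min\{A_l+1,0\}+\max_{1\le j\le m}H_j.$$

*Lipschitz bound and Minty point.* Almost everywhere, $\nabla G$ is a sum of the vectors $\nabla A_l$ with coefficients in $[0,4]$ and one vector $\nabla R_j$ with coefficient in $[0,1]$. Different blocks are orthogonal, so
$$\|\nabla G\|\le4\sqrt{2m/L}+1\le7.$$
A piece $\langle p,x\rangle+o$ contributes to $\nabla G$ only when its value is at most $6$, and then $\langle p,x\rangle\le7$. Thus $\langle\nabla G(x),\bar x-x\rangle\ge0$ almost everywhere, where $\bar x=(7,\dots,7)$. Passing to limits and convex hulls shows that $\bar x$ is a Minty point of $\partial(-G)$.

*Absence of approximate solutions.* Suppose that $A_m(x)\le9/2$. Let $j$ be the first index with $A_j(x)\le9/2$. On a neighborhood of $B(x,\sqrt L/4)$, each $A_l$ differs from $A_l(x)$ by less than $1/2$. Hence $A_l>4$ for $l<j$, and $A_j<5$, throughout this neighborhood.

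For $j'<j$ it follows that $H_j-H_{j'}>9-8>0$. So only indices $j'\ge j$ can attain the maximum in $G$.

Let $e$ be the indicator vector of block $j$. Along $e$, both $A_j$ and $R_j$ increase at rate $1$, and no term of $G$ decreases. Each $H_{j'}$ with $j'>j$ increases at rate $3$. If $A_j\ge-1$, then $-2\le R_j<6$, so $H_j$ increases at rate $1$. If $A_j<-1$, the first sum in $G$ increases at rate $1$.

In every case $G$ increases along $e$ at rate at least $1$. Since $\|e\|=\sqrt L$,
$$\operatorname{dist}\big(0,\operatorname{conv}\partial G(B(x,\sqrt L/4))\big)\ge1/\sqrt L.\tag{12}$$

*One coordinate per query.* Let $\gamma=1/(4L)$. Suppose that $I$ consists of the blocks before block $j$ and fewer than $k$ coordinates of block $j$. Given $x_I$, consider the open box of points $x'$ with $\|x'_I-x_I\|_\infty<\gamma$ and $|x'_i|<\gamma$ for $i\notin I$.

On this box, for every $l\ge j$,
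$$|A_l|<\gamma,\qquad|Q_l|<\tfrac12+\gamma,\qquad R_l=Q_l.$$
For $j'>j$ we therefore have $H_{j'}-H_j<3(\gamma-1)+1+2\gamma<0$. So on the box $G$ depends only on the earlier blocks and on $Q_j$.

Let $Q^0$ be the value of $Q_j$ at the center of the box. Order statistics are $1$-Lipschitz in the maximum norm, so $|Q_j-Q^0|<\gamma$ on the box. If an unrevealed index $i$ of block $j$ satisfies $|o_i-Q^0|\ge2\gamma$, then $x'_i+o_i$ never equals $Q_j$ on the box. Hence $Q_j$ does not depend on that coordinate there.

The offsets are $4\gamma$ apart, so at most one unrevealed index satisfies $|o_i-Q^0|<2\gamma$. Form $I^+$ by adding this index, if it exists. If block $j$ now has $k$ revealed coordinates, add the rest of that block as well.

On the box, $G$ depends only on coordinates in $I^+$, which gives (ii). After at most $mk-1$ moves, fewer than $k$ coordinates of the last block are revealed. Then $|A_m|<\gamma$ whenever the unrevealed coordinates are smaller than $\gamma$ in absolute value, and (12) applies.

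*Scaling.* Put $s=4\delta/\sqrt L$ and $f(x)=-(Ms/7)\,G(x/s)$. This function is $M$-Lipschitz. Its subdifferential has the Minty point $s\bar x$, whose norm is $28\delta\sqrt m\le D$. In (12) the radius becomes $\delta$ and the lower bound becomes $M/(7\sqrt L)>\varepsilon$. The instance is $(mk-1)$-hard, and Lemma 5.2 completes the proof. □

## 6 Conclusion

For bounded unconstrained MVIPs with a Minty point and an accessible ordinal potential, the dimension-free complexity is the sum of $D^2/\delta^2$ and $M^2/\varepsilon^2$, up to a logarithmic factor. The method needs neither continuity nor a linesearch. Under the Minty condition alone, the cost in high dimension is at least a constant times the product of these two quantities whenever $D/\delta\le M/\varepsilon$ and both ratios are large. Replacing quasiconvexity by the Minty condition therefore discards information that a projection method can use.

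Our argument needs comparisons of potential values to keep the cluster inside one sublevel set. We have not determined whether the same bound holds without them, or for general pseudomonotone mappings. We also do not know whether randomization, or the dependence on $D/r$ in Corollary 4.6, can be removed.
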